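# The exponential cost of a minimum evolution time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of a minimum query duration when the unknown Hamiltonian is assumed only to have norm at most one. Consider an experiment that uses forward evolution for total time $t$, in arbitrarily short pieces. We ask for its acceptance probability to constant accuracy, using only forward calls of duration at least $T$. In the worst case over experiments and system sizes, the necessary and sufficient total evolution time for large $t$ is

$$\exp\Theta\big(\log t+t\min\{T,T^2\}\big).$$

The cost is therefore exponential in $t$ for every fixed $T>0$. For $T\le1$, it is already this costly to predict how one qubit responds to a static field on another.

We also classify all sets of forward durations. An additional duration is either a limit of sums of allowed durations, or gives an exponential advantage on some promise problem.

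The lower bounds allow ancillas, adaptivity, controlled calls and arbitrary gates between calls. They exclude inverse evolution and control during a call, and the hard Hamiltonians are nonlocal. The upper bounds use only ordinary forward calls.

**Status.** The proofs have not been independently refereed.

## 1 The question and the results

An experimenter who can interrupt an unknown evolution only after time $T$ cannot run fine product formulas. For sparse Hamiltonian learning, this loss turns out to be harmless. Shin, Lee and Oh [2] obtain Heisenberg scaling at any fixed $T$ for logarithmic sparsity, and the manuscript [1] does so at a cost polynomial in the sparsity. Both algorithms learn the whole Hamiltonian and cancel it. They leave open whether short evolutions are dispensable in general, or only when the Hamiltonian is simple enough to be learned outright.

We answer this question in the oracle model of [1], with the sparsity assumption removed. Let $H$ be a traceless $n$-qubit Hamiltonian with $\|H\|\le1$. A *call* of duration $u>0$ applies $U(u)=e^{-iHu}$. Between calls, an algorithm may use arbitrary known gates, ancillas and measurements, and it may choose durations adaptively. No control acts during a call. The *total evolution time* is the largest sum of durations over all measurement histories.

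An *experiment of length $t$* is such an algorithm with a bounded number of calls, total evolution time at most $t$, and one output bit. Its calls may be arbitrarily short. To *predict* the experiment is to estimate its acceptance probability within $1/10$, with probability at least $2/3$, for every $H$. Let $\mathcal C(t,T)$ be the least total evolution time that suffices to predict every experiment of length $t$, on any number of qubits, from calls of duration at least $T$.

**Theorem 1.** *There are absolute constants $c,C,t_0>0$ such that, for all $t\ge t_0$ and $T>0$,*

$$c\big(\log t+t\min\{T,T^2\}\big)\le\log\mathcal C(t,T)\le C\big(\log t+t\min\{T,T^2\}\big).$$

*For $T\le1$, the lower bound already holds for estimating the probability that the second qubit reads $1$ in the state*

$$e^{-i(H-X_1/8)t}|0^n\rangle,\qquad n=O(1+tT^2).\tag{1}$$

*For $T\le1/10$, the upper bound needs only calls of duration exactly $T$.*

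Prediction thus has polynomial worst-case cost exactly when $T=O(\sqrt{(\log t)/t})$. With unrestricted durations, a product formula estimates the probability in (1) in total time $O(t)$.

The second theorem covers timing grids and every other restriction on forward durations.

**Theorem 2.** *Let $\mathcal T\subset(0,\infty)$ be nonempty, and let $s>0$. Exactly one of the following holds.*

1. *The number $s$ is a limit of finite sums of elements of $\mathcal T$. Concatenating allowed calls then replaces a call of duration $s$, with arbitrarily small error and extra time.*
2. *For every sufficiently large $n$, there is a promise problem about $n$-qubit Hamiltonians of norm at most one that is decided by $O(n)$ calls of duration $s$, but needs total evolution time $2^{\Omega(n)}$ with durations in $\mathcal T$. The constants depend on $\mathcal T$ and $s$.*

The lower bounds of both theorems remain valid for controlled calls.

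By Theorem 2, lowering the minimum duration by one percent gives an exponential advantage. So does adding one off-grid duration to a timing grid, however fine the grid and however long that duration.

Theorem 1 also shows that the polynomial dependence on sparsity in [1] cannot be avoided by asking for a single prediction. Fix $T$, and take $t=c_T\log m$ with $c_T$ small enough that $4^n\le m$. The hard instances of (1) are then $m$-sparse. They cost $O(\log m)$ with short calls and $m^{\Omega(1)}$ without them.

### 1.1 Relation to previous work

Bakshi, Liu, Moitra and Tang [3] obtain Heisenberg scaling at a precision-independent time resolution. Their work led to the question treated in [1, 2]. Shin and Tong [4] estimate one coefficient of an arbitrary bounded Hamiltonian with a step that shrinks only logarithmically in the precision. These results concern particular tasks, whereas the upper bound of Theorem 1 covers every experiment.

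Zhou and Gong [5] show that a coarse grid fails because distinct Hamiltonians alias. Theorem 2 applies even when the allowed calls determine $H$ uniquely. The advantages of control in [6], and of inverse access in [7, 8, 9], are polynomial in the precision. Exponential advantages of inverse access are known for scrambling unitaries [10]. In our separations, both sides evolve only forward.

Fractional powers of a unitary near the identity are cheap when its controlled inverse is available [11], and forward-only constructions exist in fixed dimension [12]. Theorem 2 rules out a dimension-independent forward-only substitute with polynomial overhead, even for decision problems. The power $T^2$ in Theorem 1 matches the Sheng–Suzuki order barrier for product formulas with positive steps [13]. Here it limits every estimation algorithm, including those that use extrapolation or postselection.

Several ingredients are borrowed. Lemma 3 is a form of Wigner's causality bound [14], proved with Pick matrices [15]. Lemma 5 uses a one-sided progress measure in the spirit of [8, 16], and is followed by the hybrid argument of [17]. Lemma 7 uses the cubic short-time decay known from hypocoercivity [18]. Section 5.1 combines the isolated eigenphases of [4] with the standard use of an eigenvector to control an unknown unitary. Section 5.2 adapts the extrapolation and the paired-evolution test of [1].

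### 1.2 Notation and organization

Operator norms are unmarked, and identity tensor factors are omitted. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Section 4.3. We write $|\Phi\rangle$ for the maximally entangled state of two $n$-qubit registers.

The lower bounds hide a wave packet on a long circular track, with a detector behind it. Section 2 shows that allowed calls cannot move the packet backward. Section 3 extends this obstruction to arbitrary algorithms. Section 4 constructs Hamiltonians for which forbidden durations do move it backward. Section 5 proves the upper bounds and can be read independently.

## 2 A weight that allowed calls can barely raise

Fix an integer $r\ge1$. The *track* $\mathcal K$ is the span of the plane waves $e^{iw_jy}$, with $w_j=j/r$ and $|j|\le r$, on a circle of circumference $2\pi r$. Put $P=\operatorname{diag}(w_j)$, so that $e^{-iaP}$ translates by $a$.

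Let $\Gamma$ be the compression to $\mathcal K$ of multiplication by $y/(2\pi r)$, for $0\le y<2\pi r$. Then

$$0\le\Gamma\le I,\qquad \Gamma_{jj}=\frac12,\qquad \Gamma_{jk}=\frac1{2\pi r}\cdot\frac1{i(w_k-w_j)}\quad(j\ne k).\tag{2}$$

This weight is nearly zero just to the right of the origin and nearly one just to its left.

Define

$$\varphi(w)=\frac{w}{2+\sqrt{4-w^2}},\qquad K=\varphi(P).$$

The function $\varphi$ inverts $z\mapsto4z/(1+z^2)$. It maps the lower half-plane into the lower half of the unit disc and is analytic across $(-2,2)$. On $[-1,1]$ it satisfies $|\varphi'|\le1$ and $\varphi(w)=w/4+O(|w|^3)$.

Let $A(z)$ be an entire matrix-valued function on a small register, called the *probe*. Assume that $A(x)$ is Hermitian for real $x$ and that $\|A(x)\|\le1/4$ on $[-1,1]$. Call $A$ *passive on* $\Sigma\subset[0,\infty)$ if

$$\|e^{-iuA(z)}\|\le1\qquad(u\in\Sigma,\ |z|\le1,\ \operatorname{Im}z\le0).$$

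Put $\ell=\max_{[-1,1]}\|A'\|$ and

$$H_0=A(K)=\sum_jA(\varphi(w_j))\otimes|j\rangle\langle j|.$$

**Lemma 3.** *If $A$ is passive on $\Sigma$, then for every $u\in\Sigma$,*

$$e^{iuH_0}\,\Gamma\,e^{-iuH_0}\le\Gamma+u\ell/r.$$

*Proof.* The function $F(w)=e^{-iuA(\varphi(w))}$ is analytic and contractive in the lower half-plane. The necessity half of the matrix Pick theorem [15] states that, for any such function,

$$N(w,w')=\frac{I-F(w)^\dagger F(w')}{i(w'-\bar w)}$$

is a positive semidefinite kernel there.

Evaluate it at the points $w_j-i\epsilon$ and let $\epsilon\downarrow0$. Since $F$ is analytic and unitary on $(-2,2)$, the limit is a positive semidefinite block matrix $N$. Its diagonal blocks are $iF(w_j)^\dagger F'(w_j)$, of norm at most $u\ell$. By (2),

$$\Gamma-e^{iuH_0}\Gamma e^{-iuH_0}=\frac{N-\operatorname{diag}N}{2\pi r}\ge-\frac{u\ell}{2\pi r}.\qquad\square$$

For $1\le\sigma\le r$, let $\xi_a\in\mathcal K$ be the unit vector with coefficients proportional to $e^{-\sigma^2w_j^2-iaw_j}$. It is a packet of width $\sigma$ centered at $a$.

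**Lemma 4.** *For $0<a\le r$,*

$$\|\Gamma\xi_a\|^2+\|(I-\Gamma)\xi_{-a}\|^2\le C\big(a/r+e^{-a^2/(2\sigma^2)}+e^{-\sigma^2}\big).\tag{3}$$

*For all real $a,b$ and $k\in\{1,2\}$,*

$$\|K^k\xi_a\|\le C\sigma^{-k},\qquad \|e^{ibK}\xi_a-\xi_{a-b/4}\|\le C|b|\sigma^{-3}.\tag{4}$$

*Proof.* First let $j$ range over all integers. By Poisson summation, the resulting function is proportional to

$$\sum_{k\in\mathbb Z}e^{-(y-a+2\pi rk)^2/(4\sigma^2)}.$$

For $|y-a|\le\pi r$, this sum is within a constant factor of its central term. Its normalized squared mass outside $[0,2a]$ is therefore $O(e^{-a^2/(2\sigma^2)})$. On $[0,2a]$ the weight is at most $a/(\pi r)$. Restricting to $|j|\le r$ removes a fraction $O(e^{-\sigma^2})$ of the squared norm. Since $\Gamma^2\le\Gamma$, this bounds the first term of (3). The second follows by reflection.

Gaussian moments give $\|P^k\xi_a\|\le C\sigma^{-k}$ for $k\le3$. Now use $|K|\le|P|$ and $|K-P/4|\le C|P|^3$ to obtain (4). $\square$

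## 3 Hiding the track from an arbitrary algorithm

A gate acting directly on the track could move the packet at once. We prevent this by placing the track in a random subspace of a larger register. The next lemma covers all known gates, including joint operations on many copies.

**Lemma 5.** *Let $\xi\in\mathcal K\subset\mathbb C^d$ be a unit vector, and let $G\ge0$ be supported on $\mathcal K\cap\xi^\perp$. Let $O$ be a unitary on $\mathbb C^d\otimes\mathcal H$ that acts on $\mathcal K^\perp\otimes\mathcal H$ as $I\otimes O_\perp$ and satisfies $O^\dagger GO\le G+\delta$.*

*Choose $W$ Haar randomly among the unitaries of $\mathbb C^d$ that fix $\xi$. Suppose that $\psi(W)$ is produced from a fixed unit vector by fixed unitaries and $q$ applications of $WOW^{-1}$. Then*

$$\mathbb E_W\langle\psi|WGW^{-1}|\psi\rangle\le q\delta+\frac{(2q+1)^2+1}{\dim\mathcal K^\perp}\operatorname{Tr}G.$$

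*Proof.* In this proof, inner products include the average over $W$. All vectors below are polynomials in the entries of $W$ and $W^{-1}$. For any matrix $Y$ supported on $\xi^\perp$, define

$$(E_Y\psi)(W)=\frac{d}{d\theta}\psi(We^{\theta Y})\Big|_{\theta=0}.$$

This is the complexified right regular representation. Hence $E_Y$ is linear in $Y$, and $E_Y^\dagger=E_{Y^\dagger}$ and $[E_Y,E_{Y'}]=E_{[Y,Y']}$. It annihilates the initial vector and commutes with fixed unitaries. For $O_W=WOW^{-1}$,

$$E_Y(O_W\psi)=O_WE_Y\psi+W[Y,O]W^{-1}\psi.\tag{5}$$

Take $Y=G$. One application of $O_W$ changes $\langle\psi,E_G\psi\rangle$ by the expectation of $W(O^\dagger GO-G)W^{-1}$. Thus

$$\langle\psi,E_G\psi\rangle\le q\delta.\tag{6}$$

Next fix a unit vector $e\in\mathcal K\cap\xi^\perp$. Let $|k\rangle$ run over an orthonormal basis of $\mathcal K^\perp$, and put $Y_k=|e\rangle\langle k|$. Since $[Y_k,O]=(I\otimes O_\perp-O)Y_k$, every vector $v$ satisfies $\sum_k\|[Y_k,O]v\|^2\le4\|v\|^2$. Equation (5) and the triangle inequality give

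$$\sum_k\|E_{Y_k}\psi\|^2\le(2q)^2.$$

The projector $\Pi$ onto $\mathcal K^\perp$ commutes with $O$, so also $E_\Pi\psi=0$.

Put $\phi=W^{-1}\psi$. Then $E_Y\phi=W^{-1}E_Y\psi-Y\phi$, and consequently

$$\sum_k\|E_{Y_k}\phi\|^2\le(2q+1)^2,\qquad \langle\phi,E_\Pi\phi\rangle\ge-1.$$

Now use

$$\langle\phi,[E_Y,E_Y^\dagger]\phi\rangle\ge-\|E_Y\phi\|^2,\qquad \sum_k[Y_k,Y_k^\dagger]=(\dim\mathcal K^\perp)|e\rangle\langle e|-\Pi.$$

These imply

$$\langle\phi,E_{|e\rangle\langle e|}\phi\rangle\ge-\frac{(2q+1)^2+1}{\dim\mathcal K^\perp}.$$

Sum this inequality over a spectral decomposition of $G$. The claim follows from (6) and the identity $\langle\phi,G\phi\rangle=\langle\psi,E_G\psi\rangle-\langle\phi,E_G\phi\rangle$. $\square$

We now fix the scales. For $\beta\ge1$ and large $L$, set

$$\sigma^2=\beta L,\qquad B=\lfloor e^{L/(30\beta)}\rfloor,\qquad r=B^{14},$$

and let $d\ge B^{21}$ be a power of two. Embed the track in $\mathbb C^d$ so that $\xi_L=|0\rangle$, and extend $K$ and $\Gamma$ by zero. Thus $H_0=A(K)$ acts as $A(0)$ off the track. The unknown Hamiltonian will act on the probe, this register and one *flag* qubit.

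A *drive* of length $t$ consists of an initial probe vector and known pulses, or a known static field, acting only on the probe. Let $\psi(u)$ be the state of the probe and track at time $u$, when the drive is run with $H_0$ and the track starts in $\xi_L$. The associated *test* runs the drive with the unknown Hamiltonian. The flag starts in $|0\rangle$, and the test accepts if it finally reads $1$.

**Proposition 6.** *For each $\beta\ge1$, the following holds for all sufficiently large $L$. Let $A$ be passive on $\Sigma\supseteq[R,\infty)$, with $R,\ell\le L$. Suppose that a drive has length $t\ge2\pi$ and that, for every $u\in[0,t]$, the vector $e^{-iRH_0}\psi(u)$ is within $1/40$ of a unit vector*

$$\sum_bc_b|b\rangle\otimes\xi_{a_b},\qquad |a_b-L(1-2u/t)|\le L/20,\tag{7}$$

*where $|b\rangle$ runs over the probe basis.*

*Then there are two ensembles of traceless Hamiltonians of norm at most one on which the test accepts with probability $0$ and at least $3/4$, respectively. No algorithm with at most $B$ calls, of durations in $\Sigma\cap[0,B]$, distinguishes them with success probability $2/3$. The calls may be controlled.*

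*Proof.* Define

$$D=e^{iRH_0}\Gamma e^{-iRH_0},\qquad H_1=H_0+\frac\pi t\,D\otimes X_{\rm flag}.$$

The ensembles are $WH_0W^{-1}$ and $WH_1W^{-1}$, with $W$ as in Lemma 5 for $\xi=\xi_L$. Subtracting their common normalized trace makes them traceless, with norm at most $1/4+1/4+1/2$. This only multiplies each call by a known phase, so we ignore it.

*The test separates the ensembles.* Its outcome distribution does not depend on $W$. Under $H_0$ the flag never changes.

Let $\theta(u)$ be the indicator of $u>t/2$. If $|u-t/2|\ge t/20$, all centers in (7) lie on one side of the origin, at distance at least $L/20$. For large $L$, Eq. (3) therefore gives

$$\|(D-\theta(u))\psi(u)\|\le1/20.$$

At the remaining times this norm is at most one. By Duhamel's formula, replacing $D$ by the scalar $\theta(u)$ changes the final vector by at most $\pi(1/20+1/10)<1/2$. After that replacement the flag undergoes $e^{-i\pi X/2}$ and reads $1$ with certainty. The acceptance probability under $H_1$ is thus at least $3/4$.

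*Allowed calls do not separate them.* Defer measurements and store each duration in a register. Every call is then $WO_bW^{-1}$, where

$$O_b=\sum_u|u\rangle\langle u|\otimes e^{-iuH_b},\qquad b\in\{0,1\}.$$

Including $u=0$ covers controlled and omitted calls.

Equation (3) gives $\|\Gamma\xi_L\|\le B^{-6}$ for large $L$. Let $G$ be the compression of $\Gamma$ to $\xi_L^\perp$, so that $\|G-\Gamma\|\le2B^{-6}$. By Lemma 3,

$$O_0^\dagger GO_0\le G+5B^{-6}.$$

Apply Lemma 5 with $\operatorname{Tr}G\le r+1$. The state $v$ before any call in the run on the first ensemble satisfies

$$\mathbb E_W\langle v|W\Gamma W^{-1}|v\rangle=O(B^{-5}).\tag{8}$$

For every $0\le u\le B$ we have $u+R\in\Sigma$. Lemma 3 and $D^2\le D$ give

$$e^{iuH_0}D^2e^{-iuH_0}\le\Gamma+O(B^{-12}).$$

Duhamel's formula and (8) now yield

$$\mathbb E_W\|W(O_1-O_0)W^{-1}v\|^2\le B^2\cdot O(B^{-5}).$$

Replace the calls one at a time. The final states of the two runs differ by $O(B^{-1/2})$ in root mean square, which is too small for success probability $2/3$. $\square$

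## 4 Moving the packet backward

### 4.1 A static field

Let $0<T\le1$, and take a one-qubit probe with

$$A(z)=\frac18\begin{pmatrix}-\mu z&1\\1&z\end{pmatrix}.$$

For $\operatorname{Im}z<0$, the first level gains norm and the second loses it. By time $T$, the coupling has moved enough amplitude into the second level to outweigh the gain.

**Lemma 7.** *There is an absolute $c_0\in(0,1)$ such that $A$ is passive on $[T,\infty)$ for $\mu=c_0T^2$.*

*Proof.* By concatenation it suffices to treat $T\le u\le2T$. Let $v(y)=e^{-iyA(z)}v(0)$ with $\|v(0)\|=1$. Then

$$\|v(u)\|^2-1=\frac{\operatorname{Im}z}{4}\int_0^u\big(|v_1(y)|^2-\mu|v_0(y)|^2\big)\,dy.$$

Since $\|A(z)\|\le1/4$, the vectors $v$ and $v''$ are bounded by an absolute constant on $[0,2]$. In particular, $\int_0^u|v_0|^2\le CT$.

Write $v_1(y)=a+by+O(y^2)$. Here $a=v_1(0)$ and $b=-i(v_0(0)+za)/8$, so $|a|^2+|b|^2\ge c$. For $0<h\le1$,

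$$\int_0^h|a+by|^2dy=h|a+bh/2|^2+\frac{h^3|b|^2}{12}\ge ch^3.$$

The remainder has squared $L^2$ norm $O(h^5)$. Taking $h$ to be a small absolute multiple of $T$ gives $\int_0^u|v_1|^2\ge cT^3$. The first integral is therefore nonnegative when $c_0$ is small. $\square$

Start the probe in $|0\rangle$ and apply the static field $-X/8$. This cancels the coupling exactly, so

$$\psi(u)=|0\rangle\otimes e^{i\mu uK/8}\xi_L.$$

Choose $L=\mu t/64$, $\beta=1$ and $R=T$. By (4),

$$e^{-iRH_0}\psi(u)=\big(e^{-iRA(0)}|0\rangle\big)\otimes\xi_{L(1-2u/t)}+O(L^{-1/2}).$$

Proposition 6 applies once $tT^2$ exceeds an absolute constant. With the probe as qubit 1 and the flag as qubit 2, the test is (1), on $O(\log B)=O(tT^2)$ qubits.

A predictor of total time $Q$ makes at most $Q/T$ calls, each of duration at most $Q$. Hence $Q>TB$. Since $T\ge t^{-1/2}$ in this range,

$$\log Q\ge ctT^2-\tfrac12\log t.\tag{9}$$

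For every $T$, estimating the probability in (1) also distinguishes $H=0$ from $H=\pi X_2/(2t)$. The output distributions of an algorithm on these two Hamiltonians differ by $O(Q/t)$, so

$$\log Q\ge\log t-C.\tag{10}$$

Average (9) and (10) when $tT^2$ is large, and use (10) otherwise. This proves the lower bound for (1).

A sufficiently fine product formula approximates (1), uniformly in $H$, by an experiment of length $t$. The same bound therefore holds for $\mathcal C(t,T)$. Monotonicity in $T$ extends it to $T\le8\pi$.

### 4.2 Pulses when the minimum duration is large

For $T\ge8\pi$, put

$$S(z)=\operatorname{diag}(1,e^{iTz/8}),\qquad A(z)=\tfrac18\big(zI+S(z)XS(z)^{-1}\big).$$

Then

$$e^{-iuA(z)}=e^{-iuz/8}\,S(z)\,e^{-iuX/8}\,S(z)^{-1}.\tag{11}$$

For $\operatorname{Im}z\le0$, the norm of (11) is at most $e^{(T-u)|\operatorname{Im}z|/8}$. Thus $A$ is passive on $[T,\infty)$, and $\ell\le T$.

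Start the probe in $|0\rangle$. Evolve for time $4\pi$, apply $X$ to the probe, and repeat $N=\lfloor t/(4\pi)\rfloor$ times. By (11), each cycle restores the probe and applies $e^{i(T-4\pi)K/8}$ to the track, up to a phase.

Choose $L=N(T-4\pi)/64$, $\beta=1$ and $R=T$. At any time $u$ between the ends of cycles $j$ and $j+1$, Eq. (11) gives

$$e^{-iRH_0}\psi(u)=\sum_{b=0}^1c_b|b\rangle\otimes e^{ih_bK}\xi_L,\qquad h_b=j(T-4\pi)/8+O(T).$$

Since $T=O(L/N)$, Eq. (4) verifies (7) for this drive of length $4\pi N$, once $N$ exceeds an absolute constant. Proposition 6 gives $\mathcal C(t,T)\ge B=e^{\Omega(tT)}$. This completes the lower bound of Theorem 1.

### 4.3 A single missing duration

*Proof of Theorem 2.* The first alternative excludes the second. Suppose that the first fails. Then $\inf\mathcal T>0$.

Put $R=s+1$. Let $\Sigma$ consist of $0$, the limits of finite sums from $\mathcal T$, and $[R,\infty)$. It is closed, is closed under addition, and does not contain $s$.

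*Constructing the probe.* Choose $0<\eta<\operatorname{dist}(s,\Sigma)$ and put $E=\Sigma+[0,\eta]$. This set is a finite union of intervals, the last of which is unbounded. Almost everywhere,

$$1_E=\sum_a\epsilon_a1_{[a,\infty)},$$

where $a$ runs over the endpoints, $\epsilon_a=\pm1$ and $\sum_a\epsilon_a=1$.

The function $h_u=1_{E-u}-1_E$ has compact support and integral $u$. For $u\in\Sigma$ it is nonnegative, because $E+u\subset E$. In contrast, $h_s=-1$ on $[0,\eta]$.

Let $A_0$ be diagonal, with distinct entries $x_j\in[-1/8,1/8]$ to be chosen below. For a vector $f$, write $\hat f(y)=\sum_jf_je^{ix_jy}$. Define Hermitian matrices $M$ and $J(u)$ by

$$\langle f|M|f\rangle=\sum_a\epsilon_a|\hat f(a)|^2,\qquad J(u)=\int_0^ue^{ivA_0}Me^{-ivA_0}\,dv.$$

Applying $e^{-ivA_0}$ to $f$ replaces $\hat f(y)$ by $\hat f(y-v)$. Hence

$$\langle f|J(u)|f\rangle=\int h_u(y)|\hat f(y)|^2dy.$$

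A nonzero exponential sum has isolated zeros, so $J(u)$ is positive definite for every nonzero $u\in\Sigma$.

The exponentials $e^{ixy}$ with $|x|\le1/8$ span a dense subspace of $L^2$ on any bounded interval. Indeed, a function orthogonal to all of them has an entire Fourier transform that vanishes on an interval. Approximate $1_{[0,\eta]}$ in this way on an interval containing the support of $h_s$. After normalization we obtain finitely many $x_j$ and a unit vector $f$ with

$$\langle f|J(s)|f\rangle<0.$$

Add frequencies until their number is a power of two.

*Passivity.* Set $A(z)=A_0+\rho zM$. Differentiation gives

$$I-e^{iuA(z)^\dagger}e^{-iuA(z)}=-2\rho\operatorname{Im}z\int_0^ue^{ivA(z)^\dagger}Me^{-ivA(z)}\,dv.$$

As $\rho\to0$, the integral tends to $J(u)$, uniformly for $|z|\le1$ and $u$ in the compact set $\Sigma\cap(0,2R]$. For small $\rho>0$, the function $A$ is therefore passive on this set, and $\|A(x)\|\le1/4$ on $[-1,1]$. Every larger duration is a sum of durations in $[R,2R]$, so $A$ is passive on $\Sigma$.

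*The drive.* Start the probe in $f$. Alternate calls of duration $s$ with the known probe gate $(2|f\rangle\langle f|-I)e^{isA_0}$. Where $K$ has eigenvalue $x$, one cycle acts as a unitary $F(x)$ with

$$F(0)=2|f\rangle\langle f|-I,\qquad F'(0)=-i\rho F(0)J(s).$$

The eigenvalue $1$ of $F(0)$ is simple. It continues as $\exp(i\nu x+iO(x^2))$, with eigenvector $f+O(|x|)$, where

$$\nu=-\rho\langle f|J(s)|f\rangle>0.$$

Thus, for all $j\ge0$ and small $x$,

$$\|F(x)^jf-e^{ij\nu x}f\|\le C(|x|+jx^2).$$

Increasing $C$ extends this bound to $|x|\le1$.

Run $N$ cycles and set $L=N\nu/8$. At time $u=js+v$, with $0\le v<s$, Eq. (4) gives

$$e^{-iRH_0}\psi(u)=\big(e^{-i(v+R)A_0}f\big)\otimes\xi_{L-j\nu/4}+O(L^{-1/2}+\beta^{-1}).$$

Fix a large $\beta$. Then (7) holds for all large $N$.

Proposition 6 supplies two ensembles on $O(N)$ qubits, which the test distinguishes with $N$ calls of duration $s$. With durations in $\mathcal T$, distinguishing them takes total time at least $B\min\{1,\inf\mathcal T\}=e^{\Omega(N)}$. Given $n$, choose $N=\Theta(n)$ and enlarge $d$ to obtain exactly $n$ qubits. $\square$

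## 5 Predicting an experiment from long calls

Assume $t\ge20$. We first bring the experiment to a form with equal calls. Put $M=\lceil2000t^2\rceil$ and $\Delta=2t/M$.

Round each duration $u$ randomly to an adjacent multiple of $\Delta$, preserving its mean. The variance is at most $u\Delta$. By Taylor's theorem, the averaged call changes by at most $2u\Delta$ in diamond norm, so the acceptance probability changes by at most $2t\Delta$. The rounding errors form a martingale of variance at most $t\Delta$. The rounded total therefore exceeds $2t$ with probability at most $\Delta/t$.

Abort in that event, pad with calls on an unused register, and defer measurements. Up to error $1/100$, the acceptance probability is now $\|\Pi\psi\|^2$, where $\Pi$ is a known projector and

$$\psi=G_Me^{-i\Delta H}G_{M-1}\cdots G_1e^{-i\Delta H}G_0|0\rangle\tag{12}$$

with known unitaries $G_j$. Adding a real constant to $H$ does not change this probability.

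### 5.1 Small minimum duration

Let $T\le1/10$. If $T<1/t$, group consecutive calls and replace $T$ by a multiple in $[1/t,2/t]$. We may therefore assume $\Delta\le T$.

*Obtaining controlled calls.* On a reference register of $2n$ qubits, consider

$$S=(2|\Phi\rangle\langle\Phi|-I)(U(T)\otimes I).$$

It is within $T$ of the reflection. It therefore has one simple eigenvalue $e^{i\alpha}$ near $1$, and all its other eigenvalues are within $T$ of $-1$. As the duration grows from $0$ to $T$, the phase $\alpha$ moves at speed at most $\|H\|$, so $|\alpha|\le T$. Since $\|(S-I)\Phi\|\le T$, the state $\Phi$ has weight at least $1-T^2$ on the corresponding eigenvector.

One ordinary call, with controlled swaps and a controlled reflection, implements

$$|0\rangle\langle0|\otimes S_{\rm reference}+|1\rangle\langle1|\otimes U(T)_{\rm system}.$$

Prepare the reference once in $\Phi$ and keep it for the entire algorithm, including all repetitions. The displayed operation commutes with $S$, so we may analyze the reference as if it had been measured in an eigenbasis at the start. With probability at least $0.99$, every use is then, up to a global phase, an exact controlled application of

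$$Y=e^{-iTH'},\qquad H'=H+\alpha/T,\qquad\|H'\|\le2.$$

We use $H'$ in (12).

*An analytic family of short steps.* Put $k=\lfloor1/(5T)\rfloor$, so that $1/10\le kT\le1/5$. Define

$$x(\omega)=\frac{i\log(1-\omega)}{kT},\qquad g(\omega)=\frac2T\tan\frac{Tx(\omega)}2-x(\omega).$$

For $|\omega|\le4/5$ we have $|x(\omega)|<17$ and $|Tx(\omega)/2|<0.85$. Hence $g$ is analytic there, with $|g|,|g'|\le C_1T^2$ for an absolute constant $C_1$. Set

$$f_\lambda(y)=\exp\Big(-\frac{2\Delta}T\cdot\frac{1-y}{1+y}+i\Delta\,g\big(\lambda(1-y^k)\big)\Big).$$

For $y=e^{-iTx}$ with $x\in[-2,2]$, we have $(1-y)/(1+y)=i\tan(Tx/2)$ and $|1-y^k|\le2/5$. Consequently

$$f_1(Y)=e^{-i\Delta H'},\qquad\|f_\lambda(Y)\|\le e^{C_1\Delta T^2}\quad(|\lambda|\le2).$$

Let $\psi(\lambda)$ be (12) with each call replaced by $f_\lambda(Y)$. It is analytic for $|\lambda|\le2$, with norm at most $\Lambda=e^{2C_1tT^2}$. Its Taylor coefficient of degree $l$ has norm at most $\Lambda2^{-l}$.

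For $0\le j<J$, define

$$\lambda_j=\tfrac25e^{2\pi ij/J},\qquad c_j=\frac1J\sum_{l=0}^{J-1}\lambda_j^{-l}.$$

The sum $\sum_jc_j\lambda_j^l$ equals $1$ for $l<J$ and lies in $[0,1]$ for $l\ge J$. Choosing $J=\lceil\log_2\Lambda\rceil+11$ gives

$$\Big\|\psi-\sum_jc_j\psi(\lambda_j)\Big\|\le10^{-3},\qquad Z:=\Lambda\sum_j|c_j|=e^{O(1+tT^2)}.\tag{13}$$

*Implementing the steps.* For $|\lambda|=2/5$, the function $f_\lambda$ is analytic in the whole open unit disc. It is bounded there by $e^{C_1\Delta T^2}$, because $\operatorname{Re}[(1-y)/(1+y)]\ge0$. On the arc $|\arg y|\le\pi/2$ its derivative is $O(1)$.

Its $N$th Fejér mean is therefore a polynomial of degree at most $N$ with the same bound on the unit circle. On the spectrum of $Y$, the approximation error is $O(N^{-1/2})$.

We use the following theorem of Motlagh and Wiebe [19]. If a polynomial $p$ of degree $N$ has modulus at most one on the unit circle, then a circuit with one ancilla, single-qubit gates and $N$ controlled applications of $Y$ has $p(Y)$ as its ancilla-zero block.

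Apply this theorem to the normalized Fejér means, with a fresh ancilla for each of the $M$ steps. Take the linear combination (13) coherently, controlling the known rotations on $j$. The successful branch equals $\tilde\psi/Z$, where

$$\|\tilde\psi-\psi\|\le10^{-3}+O(MZN^{-1/2}).$$

Choose $N=\lceil C(MZ)^2\rceil$ to make this error at most $2\cdot10^{-3}$. Then $O(Z^4)$ repetitions estimate $\|\Pi\tilde\psi\|^2$ within $1/100$, with probability $0.9$. The total evolution time is

$$O(TMNZ^4)=t^{O(1)}e^{O(tT^2)}.$$

### 5.2 Large minimum duration

Let $T\ge1/10$. Write $2^{-n}\operatorname{Tr}U(1/8)=\kappa e^{i\alpha}$, where $\kappa\ge\cos(1/8)$ and $|\alpha|\le1/8$. In this subsection, put

$$H'=H+8\alpha,\qquad Y=e^{-iH'/8},\qquad \omega=I-Y.$$

Then $\|\omega\|\le1/4$ and $2^{-n}\operatorname{Tr}Y=\kappa$. A swap test between $(U(T)\otimes I)\Phi$ and $(U(T+1/8)\otimes I)\Phi$ estimates $\kappa^2$.

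*A truncated expansion.* Consider a product of contractions and factors $(I-\omega)^{a_i}$, with real exponents satisfying $\sum_i|a_i|\le a$. Expand these factors by the binomial series. The absolute coefficient sum in total degree $l$ is at most the coefficient of $\zeta^l$ in $(1-\zeta)^{-a}$, and hence at most $2^{a+l}$.

Keep total degree at most $N$, and substitute $\omega=I-Y$. The result is a linear combination of products in which the expanded factors have become nonnegative integer powers of $Y$, of total degree at most $N$. Its error and absolute coefficient sum are at most

$$2^{a-N}\qquad\text{and}\qquad2^{a+1}4^N,\tag{14}$$

respectively.

First apply this to (12), where $e^{-i\Delta H'}=(I-\omega)^{8\Delta}$ and $a=16t$. Taking $N_1=\lceil16t\rceil+10$ expresses $\psi$, within $10^{-3}$, through circuits with at most $N_1$ applications of $Y$. Pad each circuit to exactly $N_1$ applications by inserting

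$$1=\kappa^{-1}\langle\Phi|Y\otimes I|\Phi\rangle.$$

The coefficient sum remains $e^{O(t)}$.

Next put $k=\lceil8T\rceil$ and write each application as $Y^{k+1}(I-\omega)^{-k}$. Apply (14) again, with $a=kN_1$ and a sufficiently large degree $O(tT)$. We obtain

$$\Big\|\psi-\sum_ic_i\psi_i\Big\|\le2\cdot10^{-3},\qquad\sum_i|c_i|=e^{O(tT)}.$$

Each $\psi_i$ is produced by known gates and projections, together with exactly $N_1$ factors $Y^j$. Every exponent satisfies $j>8T$, and the exponents sum to $O(tT)$.

*Interference without controlled calls.* We estimate $\langle\psi_i|\Pi|\psi_{i'}\rangle$ by a Hadamard test, controlling only known operations. The projections are deferred to the end.

Pair the $N_1$ factors of the two circuits in order. Suppose that a pair is $Y^j,Y^{j'}$ with $j\le j'$. Make one call of each duration $j/8,(j+1)/8,\ldots,j'/8$. Use controlled swaps to route the system and $j'-j$ fresh maximally mixed registers through these calls:

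- In the branch that needs $Y^j$, the system receives exponent $j$ and spare register $h$ receives $j+h$.
- In the other branch, the system receives exponent $j'$ and spare register $h$ receives $j+h-1$.

Both branches use the same calls, so the phase $\alpha$ is global. Each spare register multiplies the interference term by $\kappa$. The test therefore measures $\langle\psi_i|\Pi|\psi_{i'}\rangle$ times a known power $\kappa^{O(tT)}$.

Estimate $\kappa$ to accuracy $e^{-CtT}$. Sample $(i,i')$ with probability proportional to $|c_ic_{i'}|$, and divide out the power of $\kappa$. The resulting scores have magnitude $e^{O(tT)}$, and their bias is at most $10^{-3}$ when $C$ is large. Hence $e^{O(tT)}$ repetitions estimate $\|\Pi\psi\|^2$ within $1/50$, with probability $0.9$.

Each repetition uses evolution time $O((tT)^2)$, so the total is $e^{O(tT)}$. This completes the proof of Theorem 1. $\square$

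## 6 What the bounds establish

Without a structural promise, long calls can replace short ones at polynomial cost only for experiments of length about $T^{-2}$, up to a logarithmic factor, when $T$ is small. Beyond that length the worst-case cost grows exponentially. The reason is that a short forward call can run a hidden degree of freedom backward while every allowed call runs it forward. The efficient learners of [1, 2] avoid this obstruction because their Hamiltonians can be learned in full.

The lower bounds are worst-case statements about nonlocal Hamiltonians with exponentially many Pauli terms. At fixed $T$, the theorem of [1] shows that this many terms are necessary. The bounds assume that inverse evolution is unavailable and that no known field acts during a call. The upper bounds count unknown evolution time and assume ideal known gates. The constants in the exponents of Theorem 1 are not matched.
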